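# Where the Weiszfeld Algorithm Stops Converging: Sharp Ranges of Powers and Norms for the Extended Weber Location Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Lai, Wu, Fang and Chen proved that the $q$-th power Weiszfeld algorithm with a de-singularity step converges for Euclidean distances and $1\le q<2$. They proposed extending this theory to $\ell_p$ norms. We determine how far it can go for all $p\ge2$ and $q\ge1$: the iteration is globally convergent in every dimension if and only if $p=2$ and $q\le3$, or $2<p=q<3$. For every $p>2$ and $q\ne p$, we show that some instance has an attracting cycle that avoids all singular points, so no de-singularity step can restore convergence. For the $\ell_p$ median ($q=1$), this happens in dimension 16 for every $p>2$, and in the plane for $p\ge11/4$. For $2<p<3$, we find the least dimension of failure up to an absolute constant factor.

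## 1 Introduction

Given data points $x_1,\dots,x_m\in\mathbb R^d$ and weights $\xi_i>0$, the extended Weber location problem asks for the minimum point $M$ of

$$C(y)=\sum_{i=1}^m\xi_i\|y-x_i\|^q .$$

Throughout, $\|\cdot\|$ is the $\ell_p$ norm, $p>1$, $q\ge1$ and $d\ge2$. The data points are distinct and do not lie in a hyperplane, so $M$ is unique. Subscripts $s,t$ index coordinates. Put

$$w_t(r)=\|r\|^{q-p}|r_t|^{p-2},\qquad W_t(y)=\sum_i\xi_iw_t(x_i-y).$$

The Weiszfeld iteration is $y^{(k+1)}=T(y^{(k)})$, where

$$T_t(y)=\frac{\sum_i\xi_iw_t(x_i-y)\,x_{it}}{W_t(y)}=y_t-\frac{\partial_tC(y)}{qW_t(y)}.\tag{1}$$

### 1.1 The Cycling Problem

The map $T$ is well defined outside a singular set $S$. We take $S$ to be the set of data points if $p\ge2$, and the union of the hyperplanes $\{y_t=x_{it}\}$ if $p<2$. The de-singularity approach of Lai et al. [2024] applies (1) outside $S$ and a subgradient step on $S$. It can succeed only if the orbits that miss $S$ converge.

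**Definition 1.** Let $B=\prod_t(\min_ix_{it},\max_ix_{it})$ be the open bounding box of the data. An orbit is *regular* if it starts in $B$ and never meets $S$. The iteration is *globally convergent in dimension $d$* if, for every instance in $\mathbb R^d$, every regular orbit tends to $M$.

Starting in $B$ excludes an elementary obstruction. If $p>2$ and the data are the vertices of $[-1,1]^d$ with unit weights, then $T$ swaps the boundary points $\pm(1,0,\dots,0)$. Such exceptional starts say little about an algorithm, so we look for a stronger kind of failure.

**Definition 2.** A *trap* is a pair of distinct points that are swapped by $T$, lie on none of the hyperplanes $\{y_t=x_{it}\}$, and at which the Jacobian $T'$ has operator norm less than 1.

A trap attracts an open set of regular orbits, and by (1) neither of its points is optimal. By the implicit function theorem, it survives small changes of the data and weights. An algorithm that differs from (1) only on $S$ has the same trap.

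### 1.2 Why the Problem Is Significant and Difficult

Two standard tools are available, and neither decides the question.

The first is descent of $C$, which fails as soon as $q>2$, even for $p=2$. To see this, start at a vertex $x_1$ of the convex hull of the data. The next iterate differs from $x_1$ and does not depend on $\xi_1$. So the cost grows by an arbitrarily large factor when $\xi_1$ is large.

The second is linearization at $M$. For $p,q<3$, the minimum point is locally attracting whenever it shares no coordinate with a data point (Section 4). Linearization therefore suggests convergence throughout this range. We show that for $p>2$ this prediction is correct in all dimensions only on the diagonal $q=p$.

### 1.3 Our Results

**Theorem 3 (Classification).** *Let $p\ge2$ and $q\ge1$. The iteration (1) is globally convergent in every dimension if and only if*

$$p=2,\ q\le3\qquad\text{or}\qquad 2<p=q<3 .$$

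*In every other case, some instance has a nonempty open set of starting points from which it does not converge. Unless $p=q=3$, the instance can be chosen to have a trap.*

Four results make up and refine this theorem.

1. **The norm cannot be raised.** For every $p>2$ and $q\ne p$, traps exist (Proposition 7 and Theorem 9). This includes all the powers $1\le q<2$ of Lai et al. [2024].
2. **The power can be raised to exactly 3.** For $p=2$ and $2<q\le3$, the iteration converges from every start (Theorem 4).
3. **The dimension bound has the optimal order.** For $2<p<3$, $q\le3$ and $q\neq p$, failure first occurs in dimension $\Theta\big((1+\frac{3-p}{|q-p|})^p\big)$ (Corollary 10).
4. **Usual starting rules do not help.** For $q<3$, a trap can attract the centroid and all but an arbitrarily small fraction of the convex hull, even with unit weights (Corollary 11).

We also prove global convergence for $1<p<2$ and $p<q\le2p-1$ (Theorem 6).

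## 2 Related Works on the Weiszfeld Algorithms

### 2.1 Euclidean Distances

Kuhn [1973] and Vardi and Zhang [2000] treat $q=1$, and Cooper [1968] introduced the iteration for other powers. We use the following result, which is Theorem 11 of Lai et al. [2024]: *for $p=2$ and $1\le q<2$, the iteration with de-singularity steps reaches or converges to $M$ from every start.* In particular, regular orbits converge.

The number 3 is a familiar threshold. It appears in computations with Cooper's iteration [Chen, 1984] and in the analysis of reweighted least squares for $\ell_p$ regression [Osborne, 1985], which contains our case $q=p$. Failure beyond 3 is thus expected, and we include it for completeness. We know of no earlier proof of global convergence for $p=2$ and $2<q\le3$.

### 2.2 $\ell_p$ Distances

Morris [1981] studies a smoothed version of (1). Brimberg and Love [1993] prove global convergence for $q=1$ and $1\le p\le2$ when singular points are avoided. They show that descent, and with it the guarantee of convergence, is lost for $p>2$. Their local analysis [1992] gives nonconvergence for sufficiently large $p$. These are the closest negative results that we know. Our examples fail on open sets of starts and data, for $p$ arbitrarily close to 2.

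Lai et al. [2025] extend the de-singularity approach to $1\le q\le p<2$. For the singularities in the range $p\ge2$, $q<p$, they refer to the method of Lai et al. [2024]. Theorem 3 shows that removing these singularities does not give a convergent algorithm for any $p>2$.

Other methods for $p>2$ change the step at nonsingular points too [Üster and Love, 2000; Rodríguez-Chía and Valero-Franco, 2013]. Our results show that some such change is necessary.

### 2.3 Related Techniques

Comparing the upper and lower limits of an orbit is a standard device for difference equations. It is related to the theorem of Coppel [1955] on interval maps without 2-cycles. Lemma 5(b) adapts Kuhn's repulsion argument, as extended by Lai et al. [2024]. Goujaud et al. [2023] treat the existence of cycles as a convex feasibility problem for first-order methods. Lemma 8 is in the same spirit, with the weights $\xi_i$ as unknowns.

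## 3 The Range of Global Convergence

The argument has four steps:

1. For Euclidean distances, we replace the cost by the step length.
2. For other norms, we compare the extreme steps of an orbit.
3. We give direct examples at and beyond the power 3.
4. We obtain traps for $p>2$ by convex duality.

### 3.1 Euclidean Convergence without Descent

**Theorem 4.** *Let $p=2$ and $2<q\le3$, so that $T$ is continuous on $\mathbb R^d$. For every $y\ne M$,*

$$\|T(T(y))-T(y)\|<\|T(y)-y\|.$$

*The iteration converges to $M$ from every starting point.*

Supplementary A.1 contains the proof.

### 3.2 Convergence for Other Norms

Put $\alpha=\max\{p,q,2\}-2$ and $\beta=2-\min\{p,q,2\}$. For a given orbit, write

$$l_t=\liminf_k y^{(k)}_t,\qquad h_t=\limsup_k y^{(k)}_t,\qquad \Delta_t=h_t-l_t .$$

**Lemma 5.** *Suppose $\alpha+\beta<1$. Every regular orbit has the following properties.*

*(a) It stays in a compact subset of $B$.*

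*(b) If it converges, its limit is $M$.*

*(c) If $\Delta_t>0$, there is a subsequence along which $y^{(k)}$ tends to a point $u\in\prod_s[l_s,h_s]$ and $y^{(k+1)}_t\to h_t$. Along it, the terms*

$$\tau_i=w_t(x_i-y^{(k)})\,(x_{it}-y_t^{(k+1)})$$

*satisfy $\sum_i\xi_i\tau_i=0$, and $\limsup\tau_i\le0$ whenever $x_{it}\le h_t$. The mirror statement holds for $l_t$.*

**Theorem 6.** *The iteration is globally convergent in dimension $d$ if*

*(a) $2<p<3$ and $d^{1/p}|q-p|\le3-p$, or*

*(b) $1<p<2$ and $p<q\le2p-1$.*

These statements are proved in Supplementary A.2 and A.3.

### 3.3 Failure at and beyond the Power 3

**Proposition 7.** *If $q>3$, there are instances with traps for every $p>1$ and $d\ge2$. If $p=q=3$, there is an instance with $B=(-1,1)^d$ and $T(y)=-y$ on $B$.*

See Supplementary A.4.

### 3.4 Traps for Every $p>2$

We seek data for which $T$ swaps $z$ and $-z$, where $z\in(0,\infty)^d$. For $x\ne\pm z$, define

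$$\Gamma_t(x)=w_t(x-z)(x_t+z_t)-w_t(x+z)(x_t-z_t).$$

The pair of data points $\pm x$, with unit weights, contributes $\Gamma_t(x)$ to $W_t(z)(T_t(z)+z_t)$. Thus $\Gamma_t(x)<0$ means that the pair pulls coordinate $t$ from $z_t$ to beyond $-z_t$.

The key fact is that, for $p>2$,

$$\Gamma_s(x)=0\quad\text{whenever }|x_s|=z_s.\tag{2}$$

A pair can therefore contribute nothing in most coordinates, while those coordinates still affect the factor $\|\cdot\|^{q-p}$ in its weights. The first feature disappears at $p=2$ and the second at $q=p$. These are the two cases in Theorem 3.

Call $a\ne\pm z$ a *witness for $t$* if $\Gamma_t(a)<0$ and $|a_s|=z_s$ for all $s>t$.

**Lemma 8 (Realization).** *Let $p>2$, $1\le q\le3$ and $q\ne p$. Suppose every coordinate has a witness. Then there is an instance with $m\le2d^2+4d+1$ for which $\{z,-z\}$ is a trap and $T'(\pm z)=0$. If $q<3$, its weighted centroid can be made equal to $z$.*

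The proof, in Supplementary A.5, obtains the data from a separation argument. To state when witnesses exist, put

$$\kappa=\frac{3-p}{|q-p|}.$$

**Theorem 9.** *Let $p>2$, $1\le q\le3$ and $q\ne p$. The hypothesis of Lemma 8 holds for some $z$, and hence traps exist, in each of these cases:*

*(a) $p\le3$ and $d\ge(\mathrm e(1+\kappa))^p$;*

*(b) $p>3$ and $d\ge2$;*

*(c) $q=1$ and $d\ge16$;*

*(d) $q=1$, $p\ge11/4$ and $d=2$.*

The witnesses are exhibited in Supplementary A.6.

**Proof of Theorem 3.** For $p=2$, convergence follows from Lai et al. [2024] if $q<2$ and from Theorem 4 if $2<q\le3$. If $p=q=2$, one step reaches $M$. Theorem 6(a) covers $2<p=q<3$. Proposition 7 gives failure for $q>3$ and for $p=q=3$. Theorem 9(a,b) gives failure in all remaining cases. ∎

**Corollary 10 (Critical Dimension).** *Let $2<p<3$, $1\le q\le3$ and $q\ne p$. The least dimension $d_*\ge2$ in which global convergence fails satisfies*

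$$\kappa^p<d_*\le\big\lceil(\mathrm e(1+\kappa))^p\big\rceil .$$

*Hence $d_*$ is within an absolute constant factor of $(1+\kappa)^p$.*

This is Theorem 6(a) combined with Theorem 9(a).

## 4 Consequences for Practical Starting Rules

The centroid and a random point are common choices of $y^{(0)}$. Both can fail.

**Corollary 11.** *Let $(p,q,d)$ be as in Theorem 9 with $q<3$, and let $\varepsilon>0$. Some instance with unit weights and distinct rational data points has a trap that attracts the centroid. The trap also attracts at least a $1-\varepsilon$ fraction, by volume, of the convex hull of the data.*

Supplementary A.7 gives the proof. It does not bound the number of data points.

A local stability test at $M$ does not reveal this failure. Suppose $M$ shares no coordinate with a data point. The Hessian of $\|r\|^q/q$ is

$$(p-1)\operatorname{diag}(w_t(r))+(q-p)\|r\|^{q-2p}\phi\phi^\top,\qquad\phi_t=|r_t|^{p-2}r_t .$$

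By the Cauchy–Schwarz inequality, $\|r\|^{q-2p}\phi\phi^\top\preceq\operatorname{diag}(w_t(r))$, with equality of the quadratic forms only in the direction $r$. The data are not collinear. Therefore the eigenvalues of

$$T'(M)=I-\operatorname{diag}(qW_t(M))^{-1}\nabla^2C(M)$$

lie in $[2-\max\{p,q\},\,1)$. So $M$ is locally attracting for all $p,q<3$.

## 5 Conclusions and Future Works

For $p\ge2$, the convergence theorem for the extended Weber location problem extends to Euclidean powers up to 3 and to the separable case $q=p<3$, and no further. For $p>2$ and $q\ne p$, the obstruction is a stable cycle away from every singularity.

We leave three questions unresolved:

1. What happens for $1<p<2$ and $2p-1<q\le3$?
2. Does the planar $\ell_p$ median iteration have traps for some $2<p<11/4$?
3. Which fixed step factors restore convergence in every dimension?

# Supplementary Material

## A Proofs

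### A.1 Proof of Theorem 4

Let $\sigma=q-2\in(0,1]$, and let $z=T(y)$. Since $y\neq M$, we have $z\ne y$. Put $a_i=\|x_i-y\|$ and $b_i=\|x_i-z\|$. By (1), $\sum_i\xi_ia_i^\sigma(x_i-z)=0$. Therefore

$$\Big(\sum_i\xi_ib_i^\sigma\Big)(T(z)-z)=\sum_i\xi_i(b_i^\sigma-a_i^\sigma)(x_i-z).$$

Since $|1-\rho^\sigma|\le|1-\rho|$ for $\rho\ge0$,

$$b_i\,|b_i^\sigma-a_i^\sigma|\le b_i^\sigma|b_i-a_i|\le b_i^\sigma\|z-y\|.$$

The last inequality is strict for a data point off the line through $y$ and $z$, and such a point exists. Summing gives $\|T(z)-z\|<\|z-y\|$.

After one step, the orbit lies in the convex hull of the data. The continuous function $L(y)=\|T(y)-y\|$ is nonincreasing along the orbit, so its values converge. Every cluster point $\bar y$ thus satisfies $L(T(\bar y))=L(\bar y)$, which forces $\bar y=M$. ∎

### A.2 Proof of Lemma 5

The iteration commutes with dilations, so assume $B$ has diameter at most 1. If $0<\delta\le|r_t|\le\|r\|\le1$, then $w_t(r)$ lies between $|r_t|^{p-2}$ and $|r_t|^{q-2}$. Hence

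$$\delta^\alpha\le w_t(r)\le\delta^{-\beta}.\tag{3}$$

Below, $c$ denotes positive constants independent of $k$.

**(a)** For $y\in B\setminus S$, let $\delta=\delta(y)$ be its distance to the boundary of $B$. Fix a face of $B$ normal to coordinate $t$. By (3), the data on this face contribute $O(\delta^{-\beta})$ to $W_t(y)$. The data on the opposite face contribute at least $c\delta^\alpha$.

So the data off the fixed face carry a fraction at least $c\delta^{\alpha+\beta}$ of $W_t(y)$. They all lie at positive distance from that face, on the same side. Thus $T(y)\in B$ and $\delta(T(y))\ge c\,\delta(y)^{\alpha+\beta}$. By induction,

$$\delta(y^{(k)})\ge\min\{\delta(y^{(0)}),\,c^{1/(1-\alpha-\beta)}\}.$$

**(b)** The hypothesis implies $p,q>1$, so $C$ is continuously differentiable. Suppose $y^{(k)}\to y^*$ and $\partial_tC(y^*)\ne0$. Then

$$W_t(y^{(k)})(y_t^{(k+1)}-y^*_t)=\sum_{i:\,x_{it}\ne y_t^*}\xi_iw_t(x_i-y^{(k)})(x_{it}-y_t^*)\longrightarrow-\frac{\partial_tC(y^*)}q .\tag{4}$$

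In particular $W_t(y^{(k)})\to\infty$.

If $p<2$, this forces $y_t^*=x_{it}$ for some $i$, and we put $\eta_k=|y_t^{(k)}-y_t^*|$. If $p\ge2$, the bound $w_t(r)\le\|r\|^{q-2}$ forces $y^*$ to be a data point, and we put $\eta_k=\|y^{(k)}-y^*\|$.

In both cases $\eta_k>0$ by regularity, and $W_t(y^{(k)})=O(\eta_k^{-\beta})$. Now (4) gives $\eta_{k+1}\ge c\eta_k^\beta$ for large $k$. As $\beta<1$, this contradicts $\eta_k\to0$.

**(c)** The sequence $y_t^{(k)}$ crosses every level in $(l_t,h_t)$ upward infinitely often. So there is a subsequence with $y_t^{(k)}<y_t^{(k+1)}\to h_t$, and we may assume $y^{(k)}\to u$ along it. The identity $\sum_i\xi_i\tau_i=0$ restates (1).

If $x_{it}<h_t$, then eventually $\tau_i\le0$. If $x_{it}=h_t$ and $\tau_i>0$, then $\delta=x_{it}-y_t^{(k+1)}$ satisfies $0<\delta\le x_{it}-y_t^{(k)}$. By (3), $\tau_i\le\delta^{1-\beta}$, which tends to 0. Reflecting coordinate $t$ gives the mirror statement. ∎

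### A.3 Proof of Theorem 6

In case (a), $\alpha+\beta\le p-2+|q-p|<1$. In case (b), $\alpha+\beta=\max\{q,2\}-p<1$. So Lemma 5 applies, and it suffices to show that every $\Delta_t$ vanishes. Suppose not. By Lemma 5(a), in each coordinate $t$ there are data points strictly above $h_t$ and strictly below $l_t$.

**(a)** Choose $t$ with $\Delta_t$ largest, and let $O=\{i:x_{it}\notin[l_t,h_t]\}$. Lemma 5(c) and its mirror give points $u,v\in\prod_s[l_s,h_s]$ with

$$\sum_{i\in O}\xi_iw_t(x_i-u)(x_{it}-h_t)\ \ge\ 0\ \ge\ \sum_{i\in O}\xi_iw_t(x_i-v)(x_{it}-l_t).\tag{5}$$

Fix $i\in O$. Let $A>0$ be the distance from $x_{it}$ to $[l_t,h_t]$, and let $\rho=\Delta_t/A$. Both $|x_{it}-u_t|$ and $|x_{it}-v_t|$ lie in $[A,A+\Delta_t]$. Both $\|x_i-u\|$ and $\|x_i-v\|$ are at least $A$, and they differ by at most $d^{1/p}\Delta_t$. So the ratio of $w_t(x_i-u)$ and $w_t(x_i-v)$, in either order, is at most

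$$(1+\rho)^{p-2}(1+d^{1/p}\rho)^{|q-p|}<1+\rho .$$

For $q=p$, this inequality holds because $p<3$. Otherwise it follows from the hypothesis and the strict Bernoulli inequality $1+d^{1/p}\rho<(1+\rho)^{d^{1/p}}$.

The pair $(x_{it}-h_t,\ x_{it}-l_t)$ equals $(A,\ (1+\rho)A)$ or $(-(1+\rho)A,\ -A)$. In both cases,

$$w_t(x_i-u)(x_{it}-h_t)<w_t(x_i-v)(x_{it}-l_t).$$

Since $O$ is nonempty, this contradicts (5).

**(b)** Let $\gamma=q-p\in(0,p-1]$. Define

$$n_{it}=\operatorname{dist}(x_{it},[l_t,h_t]),\quad f_{it}=n_{it}+\Delta_t,\quad N_i=\|n_i\|,\quad F_i=\|f_i\|.$$

Every $u\in\prod_s[l_s,h_s]$ satisfies $n_{is}\le|x_{is}-u_s|\le f_{is}$, and hence $N_i\le\|x_i-u\|\le F_i$.

Fix $t$ with $\Delta_t>0$. Along the subsequence of Lemma 5(c),

$$\limsup\tau_i\le\begin{cases}F_i^\gamma n_{it}^{p-1},&x_{it}>h_t,\\-N_i^\gamma f_{it}^{p-2}(h_t-x_{it}),&x_{it}\le h_t.\end{cases}$$

The first bound is strict, because equality would require $|x_{it}-u_t|$ to equal both $f_{it}$ and $n_{it}$. So the $\xi$-weighted sum of these bounds is positive. Add the mirror inequality and use $(h_t-x_{it})_++(x_{it}-l_t)_+=f_{it}$. This gives

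$$\sum_i\xi_i\big(N_i^\gamma f_{it}^{p-1}-F_i^\gamma n_{it}^{p-1}\big)<0.\tag{6}$$

Since $\Delta_t=f_{it}-n_{it}$, Hölder's inequality gives

$$\sum_t\Delta_tf_{it}^{p-1}\ge F_i^{p-1}(F_i-N_i),\qquad\sum_t\Delta_tn_{it}^{p-1}\le N_i^{p-1}(F_i-N_i).$$

Multiplying (6) by $\Delta_t$ and summing over $t$, we obtain

$$\sum_i\xi_i(F_i-N_i)\big(N_i^\gamma F_i^{p-1}-F_i^\gamma N_i^{p-1}\big)<0 .$$

But every term is nonnegative, because $F_i\ge N_i$ and $\gamma\le p-1$. ∎

### A.4 Proof of Proposition 7

Let $q>3$ and $\mathbf 1=(1,\dots,1)$. Give weight 1 to each of $\pm(1+\delta)\mathbf 1$, and give the origin the weight

$$\lambda=\delta(2+\delta)^{q-2}-(2+\delta)\delta^{q-2}>0 .$$

Consider

$$W_t(y)(T_t(y)+1)=\sum_i\xi_iw_t(x_i-y)(x_{it}+1).$$

At $y=\mathbf 1$, the right side vanishes by the choice of $\lambda$. As $\delta\to0$, its gradient there is $O(\delta^{q-3}+\delta)$, because $\nabla w_t$ is homogeneous of degree $q-3$ and $\lambda=O(\delta)$. Meanwhile $W_t(\mathbf 1)$ stays bounded away from 0. So $T(\mathbf 1)=-\mathbf 1$ and $T'(\mathbf 1)\to0$.

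By symmetry, $\{\pm\mathbf 1\}$ is a trap for small $\delta$. Adding $d$ generic points of sufficiently small weight makes the data span $\mathbb R^d$ and preserves a trap.

For $p=q=3$, take the vertices of $[-1,1]^d$ with unit weights. Then $w_t(r)=|r_t|$, and on $B$ we have $T_t(y)=\frac12\big((1-y_t)-(1+y_t)\big)=-y_t$. ∎

### A.5 Proof of Lemma 8

Let $G=\{x:|x_t|\ne z_t\text{ for all }t\}$. For $x\in G$, let $J(x)\in\mathbb R^n$ list the numbers

$$w_t(x-\omega z)(x_t+\omega z_t),\qquad\partial_sw_t(x-\omega z)(x_t+\omega z_t)$$

for all $s,t$ and $\omega=\pm1$. If $q<3$, also include the $d$ numbers $x_t-z_t$. Thus $n\le2d^2+3d$.

Suppose data in $G$ satisfy $\sum_i\xi_iJ(x_i)=0$. Then

$$W_t(y)(T_t(y)+\omega z_t)=\sum_i\xi_iw_t(x_i-y)(x_{it}+\omega z_t)$$

vanishes, together with its gradient, at $y=\omega z$. Hence $T(\pm z)=\mp z$ and $T'(\pm z)=0$. For $q<3$, the weighted centroid is $z$.

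We claim that the convex cone generated by $J(G)$ is all of $\mathbb R^n$. Granting this, choose $d+1$ affinely independent points of $G$. By Carathéodory's theorem, the negative of the sum of their $J$-vectors is a nonnegative combination of at most $n$ vectors from $J(G)$. Dropping zero weights and merging repeated points gives the required instance.

If the claim fails, some nonzero linear functional is nonnegative on $J(G)$. That is, for all $x\in G$,

$$\Phi(x)=c^\top(x-z)+\sum_{\omega,t}(x_t+\omega z_t)\Big[v_t^\omega w_t(x-\omega z)+\sum_sV^\omega_{ts}\,\partial_sw_t(x-\omega z)\Big]\ge0,$$

where $(c,v^\pm,V^\pm)\ne0$, and $c=0$ if $q=3$. We show that all the coefficients vanish.

Below, $r$ ranges over vectors with no zero coordinate. We use the following *parity rule*. Suppose $\sum_s\psi_s(r)\ge0$ for all $r$, where $\psi_s$ is odd in $r_s$ and even in the other coordinates. Then every $\psi_s$ is zero. Indeed, replacing $r$ by $-r$ shows that the sum vanishes, and changing the sign of $r_s$ alone then isolates $\psi_s$.

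**Step 1: $V^\omega=0$.** Fix $\omega$, put $x=\omega z+\eta r$, and let $\eta\downarrow0$. The functions $w_t$ and $\partial_sw_t$ are homogeneous of degrees $q-2$ and $q-3$. The terms indexed by $-\omega$ are $O(\eta)$. The term containing $c$ is bounded, and it is absent if $q=3$. Therefore

$$\eta^{3-q}\Phi(\omega z+\eta r)\longrightarrow2\omega\sum_s\partial_sg_s(r),\qquad g_s(r)=\|r\|^{q-p}\sum_tz_tV_{ts}^\omega|r_t|^{p-2}.$$

Each $g_s$ is even in every coordinate, so the parity rule gives $\partial_sg_s\equiv0$. Thus $g_s$ does not depend on $r_s$ in the positive orthant.

Fix the other coordinates and let $r_s\downarrow0$. Since $d\ge2$, we have $\|r\|^{q-p}=K+O(r_s^p)$ with $K>0$. Hence

$$g_s(r)=\text{const}+Kz_sV^\omega_{ss}\,r_s^{p-2}+O(r_s^p),$$

which forces $V_{ss}^\omega=0$. Because $q\ne p$, the factor $\|r\|^{q-p}$ does depend on $r_s$. So $\sum_{t\ne s}z_tV_{ts}^\omega r_t^{p-2}\equiv0$, and every $V_{ts}^\omega$ vanishes.

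**Step 2: $c=0$ and $v^-=-v^+$.** Let $\nu=v^++v^-$. As $R\to\infty$,

$$\Phi(Rr)=R\sum_tc_tr_t+R^{q-1}\sum_t\nu_tw_t(r)r_t-c^\top z+O(R^{q-2}).$$

We apply the parity rule to the leading terms.

- If $q<2$, dividing by $R$ gives $c=0$. Dividing by $R^{q-1}$ then gives $\nu=0$.
- If $q>2$, dividing by $R^{q-1}$ gives $\nu=0$. For $q<3$, dividing by $R$ then gives $c=0$. For $q=3$, we have $c=0$ by definition.
- If $q=2$, we get $c_t+\nu_tw_t(r)\equiv0$. Since $w_t$ is not constant, $c_t=\nu_t=0$.

**Step 3: $v^+=0$.** Now $\Phi=\sum_tv_t^+\Gamma_t$. As $p>2$, this function is continuous on $\mathbb R^d\setminus\{\pm z\}$, and so it is nonnegative there.

Let $x$ be obtained from $z$ by setting coordinate $t$ to zero. Then $\Gamma_t(x)>0$, while $\Gamma_s(x)=0$ for $s\ne t$ by (2). Hence $v_t^+\ge0$.

Suppose inductively that $v_s^+=0$ for $s<t$, and let $a$ be a witness for $t$. By (2), $0\le\Phi(a)=v_t^+\Gamma_t(a)$. Since $\Gamma_t(a)<0$, we get $v_t^+=0$.

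All coefficients vanish. This contradiction proves the claim and the lemma. ∎

### A.6 Proof of Theorem 9

Suppose $a_t=z_t+2b$ with $b>0$, and put $P=\|a-z\|/2$ and $Q=\|a+z\|/2$. Then

$$\Gamma_t(a)=2^{q-1}\big[P^{q-p}b^{p-2}(b+z_t)-Q^{q-p}(b+z_t)^{p-2}b\big].$$

Consequently,

$$\Gamma_t(a)<0\iff(Q/P)^{\operatorname{sgn}(q-p)}>(1+z_t/b)^\kappa.\tag{7}$$

For (a)–(c), take $z=\mathbf 1$. Given $t$, let $a_t=1+2b$, and let $a_s=\operatorname{sgn}(q-p)$ for $s\ne t$. If $q<p$, then $P^p=b^p+d-1$ and $Q=b+1$. If $q>p$, then $P=b$ and $Q^p=(b+1)^p+d-1$. In both cases,

$$(Q/P)^{\operatorname{sgn}(q-p)}\ge\frac{(b^p+d-1)^{1/p}}{b+1}.$$

So $a$ is a witness for $t$ as soon as

$$(b^p+d-1)^{1/p}>b\,(1+1/b)^{1+\kappa}.\tag{8}$$

**(a)** Take $b=1+\kappa\ge1$. The left side of (8) is at least $d^{1/p}$, and the right side is less than $\mathrm e(1+\kappa)$.

**(b)** Here $\kappa<0$. As $b\downarrow0$, the right side of (8) tends to 0, while the left side is at least 1.

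**(c)** Take $b=1$. Since $1+\kappa=2/(p-1)$, condition (8) reads $d>2^{2p/(p-1)}$. The right side is less than 16 for $p>2$.

**(d)** By (b), we may assume $11/4\le p\le3$, so that $0\le\kappa\le1/7$. Take $z=(3/5,\,1)$.

For $t=1$, use $a=(4/5,\,-1)$. Then $|a_2|=z_2$, $b=1/10$, $P>1$ and $Q=7/10$. Condition (7) holds because $10/7>7^{1/7}\ge7^\kappa$.

For $t=2$, use $a=(-3/5-6b,\ 1+2b)$ with $b$ large. Then $P^p=(3b+3/5)^p+b^p$ and $Q^p=(3b)^p+(b+1)^p$. Hence

$$\frac PQ=1+\frac{3^p/5-1}{3^p+1}\cdot\frac1b+O(b^{-2}).$$

The coefficient of $1/b$ exceeds $1/7$ exactly when $3^p>20$. This is true because $3^{11}>20^4$. Since $(1+1/b)^\kappa=1+\kappa/b+O(b^{-2})$, condition (7) holds for large $b$. ∎

### A.7 Proof of Corollary 11

Start with the instance of Lemma 8, whose weighted centroid is $z$. Choose closed balls $U_\pm$ of equal radius around $\pm z$. Take them small enough that they miss the hyperplanes $\{y_t=x_{it}\}$ and that $\|T'\|\le1/2$ on them. Then $T(U_\pm)\subset\operatorname{int}U_\mp$.

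Choose a compact set $K\subset(-1,1)^d$ of volume greater than $(1-\varepsilon)2^d$ whose points have no zero coordinate. As $R\to\infty$,

$$\frac{w_t(x_i-Rr)}{w_t(Rr)}\to1\quad\text{uniformly for }r\in K .$$

So $T(Rr)$ tends uniformly to the weighted centroid $z$. Fix $R$ so large that $(-R,R)^d$ contains the data and both balls, $RK$ misses the hyperplanes $\{y_t=x_{it}\}$, and $T(RK)\subset\operatorname{int}U_+$.

Now modify the instance in three stages.

1. Add the vertices of $[-R,R]^d$ with small weights. The convex hull becomes this cube.
2. Approximate all weights by rationals and clear denominators.
3. Replace each point of integer weight $\xi$ by $\xi$ distinct nearby rational points of weight 1.

Each stage can be made to change the centroid arbitrarily little, and to change $T$ arbitrarily little in the $C^1$ norm on $RK\cup U_+\cup U_-$. The last stage also changes the convex hull arbitrarily little.

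The final map therefore still sends each of $U_\pm$ into the other as a contraction. By Banach's fixed point theorem, it has a trap that attracts both balls. The centroid lies in $U_+$, and so does $T(RK)$. Finally, $RK$ lies in the convex hull and fills at least a $1-\varepsilon$ fraction of its volume. ∎
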